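# Entrywise Accurate Graph Embeddings via Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk-based graph embeddings factorize the entrywise logarithm of the inverse of an SDDM matrix. Gaussian elimination preserves this inverse on a set of $k$ terminals, but it creates cliques and destroys properties such as planarity. Contraction retains these properties, but its known guarantees hold spectrally or in expectation, and neither kind controls logarithms. We prove that every graph has a reweighted minor of size $(k/\varepsilon)^{O(1)}$ that preserves every entry of the Schur complement, and of its inverse, up to a factor $1\pm\varepsilon$. The size does not depend on the number of vertices, on the weights, or on how small the entries are. For the truncated logarithm used by NetMF, we give a randomized algorithm that reduces an unweighted graph with $m$ edges to $O(k^2\varepsilon^{-2}\log^2 m\log k)$ edges. We also show that $\Omega(k^2)$ vertices are necessary.

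## 1 Introduction

The NetMF embedding (Qiu et al., 2018) is computed by summing random walk matrices, taking a truncated logarithm of each entry, and factorizing the result. With geometrically decaying coefficients and an infinite window, the sum equals $(\mathbf D-\theta\mathbf A)^{-1}$ off the diagonal.

Fahrbach et al. (2020) proposed coarsening the graph first when only a set of terminals needs to be embedded. They gave two algorithms. SchurComplement preserves the terminal block of the inverse exactly, but replaces each eliminated vertex by a clique. RandomContraction merges a vertex into a random neighbor and reweights the nearby edges. Its output is a minor of the input, so it never has more edges, and it inherits planarity, bounded treewidth, and every other minor-closed property. However, it is only guaranteed to match one elimination step in expectation.

This raises the question of whether any contraction scheme can preserve the matrix that is factorized, and how many vertices it must keep. The difficulty is the logarithm. A spectral approximation of an inverse $\mathbf K$ determines $\mathbf K_{st}$ only up to $\varepsilon\sqrt{\mathbf K_{ss}\mathbf K_{tt}}$, which can be exponentially larger than $\mathbf K_{st}$. We need relative accuracy in each entry.

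### 1.1 Our Contributions

Our main result (Theorem 4.1) is that a small minor can imitate Gaussian elimination entry by entry. Every graph with $k$ terminals has a reweighted minor of size $(k/\varepsilon)^{O(1)}$ whose Schur complement has the correct edge weights and slacks up to a factor $e^{\pm\varepsilon}$. This implies both a spectral approximation and an entrywise approximation of the inverse. To our knowledge, no bound depending only on $k$ and $\varepsilon$ was known for either entrywise guarantee. The theorem is existential, and its exponent is large.

The proof removes one edge at a time. When no single edge is cheap to remove, we select $k^2+1$ edges along one trajectory of a conditioned random walk, and change their weights so that the first-order effects cancel. In a graph with $m$ edges, the remaining relative error is $m^{-1-\Omega(1)}$, which is summable over $m$.

For the truncated logarithm, a simple randomized algorithm suffices (Theorem 3.1). It leaves $k^2/\varepsilon^2$ edges up to logarithmic factors, and the terminal block of its inverse is unbiased over the whole run. The quadratic dependence on $k$ is optimal. Any scheme that contracts, deletes and reweights, including RandomContraction, must keep $\Omega(k^2)$ non-terminals on some inputs, even to achieve additive error $\log k$ (Theorem 5.2).

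### 1.2 Other Related Works

The closest work is by Li and Schild (2018), who construct reweighted minors with $O(k\varepsilon^{-2}\log k)$ edges that approximate the Schur complement spectrally. Forster et al. (2021) use such minors in distributed solvers. Section 3 follows the Li–Schild scheme of repeatedly modifying a random edge of low influence. Bravo-Hermsdorff and Gunderson (2019) also keep the pseudoinverse unbiased by deleting, contracting and reweighting. The new ingredient in Section 3 is a bound on influences relative to a single entry. It is similar in spirit to the localization of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026).

Krauthgamer et al. (2014) show that minors of size $O(k^4)$ preserve terminal distances exactly. Our question can be viewed as a positive-temperature version of theirs: if a matrix has unit diagonal and entries $-e^{-\beta\,\mathrm{length}(e)}$ on the edges, then $-\beta^{-1}\log\mathbf K_{st}$ tends to the distance from $s$ to $t$ as $\beta\to\infty$. Their construction keeps one path per pair, whereas $\mathbf K_{st}$ is a sum over all walks. Our lower bound adapts the Steiner triple system construction of Cheung et al. (2016).

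Entrywise accuracy has also been studied for solving SDDM systems (Ghadiri et al., 2025). Appendix A builds on the idea that an averaging process with few likely states has bounded total variation (Sonin, 2008; Chazelle, 2011).

## 2 Preliminaries

Let $G=(V,E,w)$ be a connected, undirected, weighted graph with a set $T$ of $k\ge2$ terminals. Its matrix $\mathbf M$ is its Laplacian plus a non-negative diagonal matrix of *slacks*. We call $\mathbf M$ an *SDDM matrix* if it is positive definite. With $F=V\setminus T$, the *Schur complement*
$$\mathbf{SC}(\mathbf M,T)=\mathbf M_{TT}-\mathbf M_{TF}\mathbf M_{FF}^{-1}\mathbf M_{FT}$$
is the matrix of a graph on $T$ with slacks. For invertible $\mathbf M$ we write $\mathbf K=\mathbf M^{-1}$ and $g_x=\mathbf K\mathbf 1_x$. Then $\mathbf{SC}(\mathbf M,T)^{-1}=\mathbf K_{TT}$.

A *minor* of $G$ is obtained by deleting edges, deleting non-terminals, and contracting edges without merging two terminals. In a contraction, slacks are added and parallel edges are combined. A *reweighted minor* may then be given arbitrary positive weights and non-negative slacks.

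**Random walks.** For the rest of this section, $\mathbf M$ is SDDM. Its walk moves from $u$ to $v$ with probability $w(u,v)/\mathbf M_{uu}$, and dies with the remaining probability. The walk from $x$ visits $u$ with probability
$$\pi_x(u)=\mathbf K_{xu}/\mathbf K_{uu}.$$
A function $\varphi$ is *superharmonic* if $\varphi\ge0$ and $\mathbf M\varphi\ge0$. Examples are $g_x$, and $\min(\varphi,a)$ for superharmonic $\varphi$ and $a\ge0$. Such a function, set to zero at death, is a supermartingale along the walk. In particular, the walk from $x$ reaches $\{\varphi\ge a\}$ with probability at most $\varphi(x)/a$.

**Currents.** For an oriented edge $e=(u,v)$, let $\mathbf b_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_e z=z(u)-z(v)$. Define
$$j_e(x)=w_e\nabla_e g_x,\qquad \mu_x(e)=w_e\big(g_x(u)+g_x(v)\big),\qquad \ell_e=w_e\mathbf b_e^\top\mathbf K\mathbf b_e\in(0,1].$$
The first two are the expected net number and total number of crossings of $e$ by the walk from $x$. The third is the *leverage* of $e$.

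**Lemma 2.1.** *For every edge $e=(u,v)$, vertex $x$, superharmonic $\varphi$, and $a>0$,*
$$|j_e(x)|\le\pi_x(u),\tag{1}$$
$$\sum_{f\in E}\mu_x(f)\big(\nabla_f\min(\varphi,a)\big)^2\le 2a\min(\varphi(x),a),\tag{2}$$
$$\sum_{f\in E}\mu_x(f)(\nabla_f j_e)^2\le2\mu_x(e).\tag{3}$$

*Proof.* The function $g_u$ is largest at $u$, and $(\mathbf Mg_u)(u)=1$, so $j_e(u)\in[0,1]$. Up to its first visit to $u$, the walk can cross $e$ only in its last step, from $v$ to $u$. Thus $j_e(x)$ is $\pi_x(u)$ times a convex combination of $j_e(u)$ and $j_e(u)-1$. This gives Eq. (1).

For any function $z$ and vertex $y$, expanding the left side gives
$$2z(y)(\mathbf Mz)(y)-(\mathbf Mz^2)(y)\ge\sum_{f\ni y}w_f(\nabla_fz)^2 .$$
Multiply by $g_x(y)$ and sum over $y$. Since $\langle g_x,\mathbf Mz^2\rangle=z(x)^2\ge0$, we get
$$\sum_f\mu_x(f)(\nabla_fz)^2\le2\langle g_xz,\mathbf Mz\rangle .$$
For $z=\min(\varphi,a)$, the right side is at most $2a\langle g_x,\mathbf Mz\rangle=2az(x)$. For $z=j_e$, we have $\mathbf Mz=w_e\mathbf b_e$ and $|z|\le1$, so it is at most $2\mu_x(e)$. ∎

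The next fact is the Sherman–Morrison formula.

**Fact 2.2.** *Suppose that $1-y\ell_e\ge0$ and $1+y(1-\ell_e)\ge0$. Multiply $w_e$ by*
$$\frac{1+y(1-\ell_e)}{1-y\ell_e},$$
*where a factor of $0$ means deletion and $\infty$ means contraction. The new matrix is SDDM, and its inverse is $\mathbf K-y\,w_e\mathbf K\mathbf b_e\mathbf b_e^\top\mathbf K$, with merged vertices identified.*

We call this operation the *move* $y$ on $e$. Both moves $y=\pm1/\max(\ell_e,1-\ell_e)$ are allowed. They satisfy $|y|\le2$, and at least one of them removes $e$.

## 3 A Graph Coarsening Algorithm

In this section, we preserve the entries of $\mathbf K_{TT}$ down to a threshold $\tau>0$. Define the *influence* of an edge by
$$I(e)=\max_{s,t\in T}I_{st}(e),\qquad I_{st}(e)=\frac{w_e|\nabla_eg_s|\,|\nabla_eg_t|}{\mathbf K_{st}+\tau}.$$

---

**Algorithm 1:** EntrywiseContraction

**Data:** graph $G$ with an SDDM matrix, terminals $T$, threshold $\tau$, target size $q_0\ge k^2$

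**Result:** reweighted minor $H$ of $G$

1. Set $H\gets G$.
2. While the number $q$ of edges of $H$ exceeds $q_0$:
   - Among the edges with a non-terminal endpoint, find the $\lceil q/4\rceil$ of least influence in $H$.
   - Choose one of them, $e$, uniformly at random.
   - Apply the move $\pm1/\max(\ell_e,1-\ell_e)$ to $e$, with a uniformly random sign.
3. Discard all components without terminals and return $H$.

---

**Theorem 3.1.** *Suppose every terminal has slack at least $\sigma>0$. Let $\varepsilon\in(0,1)$ and $\Lambda=1+\log(1+1/(\sigma\tau))$. For a suitable $q_0=O(k^2\Lambda^2\varepsilon^{-2}\log k)$, Algorithm 1 takes at most $2|E|$ iterations in expectation. The inverse $\mathbf K^H$ of its output satisfies $\mathbb E[\mathbf K^H_{TT}]=\mathbf K_{TT}$, and with probability at least $9/10$,*
$$|\mathbf K^H_{st}-\mathbf K_{st}|\le\varepsilon(\mathbf K_{st}+\tau)\qquad\text{for all }s,t\in T.$$

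Each iteration needs one matrix inversion, so the expected number of arithmetic operations is polynomial. The analysis rests on the following bound on the total influence.

**Lemma 3.2.** *If $\mathbf K_{st}>0$ and $\kappa=\max(\mathbf K_{ss},\mathbf K_{tt})$, then*
$$\sum_ew_e|\nabla_eg_s|\,|\nabla_eg_t|\le4\mathbf K_{st}\big(3+\log_2(\kappa/\mathbf K_{st})\big).$$

*Proof.* Only the component containing $s$ and $t$ contributes. Let $\bar g_s(e)$ be the larger value of $g_s$ at the endpoints of $e$, and put
$$\alpha_{st}(e)=w_e\,\bar g_t(e)\,(\nabla_eg_s)^2/\bar g_s(e).$$
The summand equals $\sqrt{\alpha_{st}(e)\alpha_{ts}(e)}$.

Let $a=2^{-i}\mathbf K_{ss}$ with $i\ge0$. By Eq. (2) with $x=t$ and $\varphi=g_s$, the edges with $\bar g_s(e)\in(a/2,a]$ contribute at most $4\min(\mathbf K_{st},a)$ to $\sum_e\alpha_{st}(e)$. Summing over $i$ gives
$$\sum_e\alpha_{st}(e)\le4\mathbf K_{st}\big(3+\log_2(\mathbf K_{ss}/\mathbf K_{st})\big).$$
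The same holds with $s$ and $t$ exchanged, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 3.1.* Terminal slacks never decrease, so all entries of $\mathbf K^H_{TT}$ stay in $[0,1/\sigma]$. By Fact 2.2 they are martingales. Each iteration removes an edge with probability at least $1/2$. This bounds the number of iterations, and bounded convergence gives unbiasedness.

For $0<x\le1/\sigma$ we have $x(3+\log_2(1/(\sigma x)))=O(\Lambda(x+\tau))$. Hence Lemma 3.2 gives $\sum_eI_{st}(e)=O(\Lambda)$ in every iteration. (The sum is zero if $s$ and $t$ are disconnected.) At least $q/2$ edges have a non-terminal endpoint, so each candidate edge has influence $O(k^2\Lambda/q)$.

Fix $s,t$, and stop the martingale $\mathbf K^H_{st}/(\mathbf K_{st}+\tau)$ once it has moved by more than $\varepsilon$. Until then, $\mathbf K^H_{st}+\tau\le2(\mathbf K_{st}+\tau)$. Each increment therefore has size $O(k^2\Lambda/q_0)$ and conditional variance
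$$O\Big(\frac1q\cdot\frac{k^2\Lambda}{q}\sum_eI_{st}(e)\Big)=O(k^2\Lambda^2/q^2).$$

The sum of $q^{-2}$ over all iterations has expectation at most $2/q_0$. With probability at least $19/20$ it is at most $40/q_0$, and then the total conditional variance is $O(k^2\Lambda^2/q_0)$ for every pair.

By the inequality of Freedman (1975), a martingale with increments bounded by $B$ moves by $\varepsilon$, while having total conditional variance at most $v$, with probability at most $2\exp(-\varepsilon^2/(2v+2\varepsilon B))$. A union bound over the $k^2$ pairs completes the proof. ∎

## 4 Guarantees for Schur Complements

The size in Theorem 3.1 grows without bound as $\tau\to0$. In this section, we remove the threshold.

**Theorem 4.1.** *Let $\mathbf M$ be an SDDM or Laplacian matrix of a connected graph $G$ with $k\ge2$ terminals, and let $\varepsilon\in(0,1)$. There is a reweighted minor $H$ with $(k/\varepsilon)^{O(1)}$ vertices and edges such that every edge weight and every slack of $\mathbf{SC}(\mathbf M_H,T)$ is within a factor $e^{\pm\varepsilon}$ of the corresponding quantity of $\mathbf{SC}(\mathbf M,T)$.*

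We drop diagonal dominance until the end of the proof. A *Stieltjes matrix* is a symmetric positive definite matrix with non-positive off-diagonal entries. Its graph has an edge for each negative entry. Its inverse is positive within each component and zero between components. Through Lemma 4.6, $T$ is any non-empty set of at most $k$ terminals, where $k\ge2$.

**Definition 4.2 (Model).** A *model* of a Stieltjes matrix $\mathbf M$ is a Stieltjes matrix whose graph is a connected minor of the graph of $\mathbf M$ containing $T$.

A model of a model is again a model. If an operation disconnects the graph but keeps $\mathbf K_{TT}$ positive, then the terminals lie in one component, and we discard the other components.

**Lemma 4.3.** *If the graph of a Stieltjes matrix $\mathbf M$ is connected and has a vertex $v$ with more than $k$ neighbors, then $\mathbf M$ has a model with fewer edges and the same $\mathbf K_{TT}$.*

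*Proof.* Let $W=V\setminus\{v\}$ and $\mathbf a=-\mathbf M_{Wv}\ge0$. Block inversion gives
$$\mathbf K=(\mathbf M_{WW}^{-1}\oplus0)+\frac{\mathbf z\mathbf z^\top}{\mathbf M_{vv}-\mathbf a^\top\mathbf M_{WW}^{-1}\mathbf a},\qquad\mathbf z=(\mathbf M_{WW}^{-1}\mathbf a,\,1).$$
By Carathéodory's theorem for cones, we can replace $\mathbf a$ by a non-negative vector supported on at most $k$ neighbors of $v$ without changing $\mathbf z$ on $T$. Then adjust $\mathbf M_{vv}$ to keep the denominator fixed. This also keeps the matrix positive definite. ∎

### 4.1 Selecting Edges Along a Walk

In this subsection and in Lemma 4.5, $\mathbf M$ is a Stieltjes matrix whose graph is connected, has maximum degree at most $k$, and has $m\ge k^C$ edges. We write $X\lesssim Y$ if $X\le(k\log m)^{O(1)}Y$, with an absolute exponent. The constant $C$ is large enough that each such factor below is at most $m^{1/1000}$. Set
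$$\delta=m^{-1/100},\qquad r=k^2+1.$$

To *root* $\mathbf M$ at a terminal $o$, replace it by $\mathbf Z\mathbf M\mathbf Z$, where $\mathbf Z=\mathrm{diag}(g_o)$. This is Doob's transform. The result is SDDM and has slack only at $o$. Diagonal scaling does not affect relative errors in $\mathbf K_{TT}$, and it can be undone on the terminals of any model. So we are free to work with the rooted matrix.

In a rooted matrix, let $e(u)=(u,u^+)$ be a heaviest edge at the non-terminal $u$. We abbreviate $w_{e(u)},\nabla_{e(u)},j_{e(u)}$ to $w_u,\nabla_u,j_u$, and we put $\nu_u=w_u\mathbf K_{uu}$. The walk moves from $u$ to $u^+$ with probability at least $1/k$, and $\mathbf K_{uu}\ge1/\mathbf M_{uu}$. Hence, for every superharmonic $\varphi$ and every vertex $x$,
$$\varphi(u^+)\le k\varphi(u),\qquad\nu_u\ge1/k,\qquad w_ug_x(u)=\nu_u\pi_x(u).\tag{4}$$
The last identity implies that for every function $z$,
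$$\sum_{u\notin T}\nu_u\pi_x(u)(\nabla_uz)^2\le\sum_f\mu_x(f)(\nabla_fz)^2.\tag{5}$$

**Lemma 4.4.** *Let $\mathbf M$ be rooted. Let $U$ be a set of non-terminals with $\nu\le\nu_u\le2\nu$ for all $u\in U$, where $\nu\ge1/k$. Suppose that*
$$L_0:=\max_x\sum_{u\in U}\pi_x(u)\ge m^{1/3}.$$
*Then there are $u_1,\dots,u_r\in U$ with distinct undirected edges $e(u_i)$ such that, whenever $u$ precedes $v$ in this list and $s,t\in T$:*

*(a)* $|\nabla_vg_s|\lesssim g_s(u)\,(\nu L_0)^{-1/2}$;

*(b)* $|\nabla_uj_v|\lesssim L_0^{-1/2}$ *and* $|\nabla_vj_u|\lesssim L_0^{-1/2}$;

*(c)* $|\nabla_uj_v|\,|j_u(t)|\lesssim\pi_t(u)\,(\delta\nu/L_0)^{1/2}$.

*Proof.* Let $R=10^4kr$ and $N(y)=\{v\in U:\pi_y(v)\ge\delta\}$. If some vertex $x_0$ satisfies $\sum_{v\in N(x_0)}\pi_{x_0}(v)\ge L_0/R$, we are in the *narrow case*, and we replace $U$ by $N(x_0)$. Otherwise we are in the *wide case*, and $U$ is unchanged.

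In both cases, let $L=\max_y\sum_{u\in U}\pi_y(u)$, and let $x$ attain this maximum. Since $L\ge L_0/R$, it suffices to prove the bounds with $L$ in place of $L_0$.

Give each ordered pair $(u,v)$ of distinct vertices of $U$ the *mass* $\pi_x(u)\pi_u(v)$. The mass is at least the probability that the walk from $x$ visits both vertices and visits $u$ first. It is at most $\pi_x(v)$. Also, Eqs. (3)–(5) give, for every vertex $y$ and every $v\in U$,
$$\sum_{u\in U}\pi_y(u)(\nabla_uj_v)^2\le\frac{2\mu_y(e(v))}{\nu}\le8k\,\pi_y(v).\tag{6}$$

We declare the following pairs *bad* and bound their total mass.

1. *The edges $e(u)$ and $e(v)$ coincide.* Then $v=u^+$, so the mass is at most $L\le L^2/R$.

2. *For some $s$, $g_s(v)>Rg_s(u)$.* The walk from $u$ enters $\{g_s>Rg_s(u)\}$ with probability at most $1/R$. From there it visits at most $L$ vertices of $U$ in expectation. The mass is at most $kL^2/R$.

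3. *The pair is not of type 2, and $\nu(\nabla_vg_s)^2>kR^2g_s(u)^2/L$ for some $s$.* By Eq. (4), $g_s\le kRg_s(u)$ at both ends of $e(v)$. Apply Eqs. (2) and (5) at this level, with starting vertex $u$. For fixed $u$ and $s$, the sum of $\pi_u(v)\,\nu(\nabla_vg_s)^2$ over these $v$ is at most $2kRg_s(u)^2$. The mass is at most $2kL^2/R$.

4. *$(\nabla_uj_v)^2>R\pi_u(v)/L$.* The mass is at most $(L/R)\sum_{u,v}\pi_x(u)(\nabla_uj_v)^2$. By Eq. (6), this is at most $8kL^2/R$.

5. *$(\nabla_vj_u)^2>R/L$.* Eq. (6) gives $\sum_v\pi_u(v)(\nabla_vj_u)^2\le8k$ for each $u$. The mass is at most $8kL^2/R$.

All other pairs satisfy (a) and (b). If $\nu\ge1/\delta$, they also satisfy (c), by (b) and Eq. (1). If $\nu<1/\delta$, we add one more type of bad pair, depending on the case.

*Wide case.* Declare $(u,v)$ bad if $\pi_u(v)\ge\delta$. These pairs have mass at most $L^2/R$, by the definition of this case. A remaining pair is not of type 4, so $(\nabla_uj_v)^2\le R\delta/L$. Together with Eq. (1) and $\nu\ge1/k$, this gives (c).

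*Narrow case.* Let $W_t=\{u\in U:|j_u(t)|\ge\delta\pi_t(u)\}$. Declare $(u,v)$ bad if $u\in W_t$ for some $t$ and $|\nabla_uj_v|\ge\delta L^{-1/2}$. All remaining pairs satisfy (c).

To bound the mass, note that each $u\in W_t$ satisfies
$$\pi_{x_0}(u)\ge\delta,\qquad|\nabla_ug_t|\ge\delta g_t(u)/\nu_u\ge\tfrac12\delta^2g_t(u).$$
Moreover, $j_v=w_vg_v-w_vg_{v^+}$ is a difference of two superharmonic functions. By Eq. (4), each is at most $2k/\delta$ at $x_0$. Lemma A.1, with $\psi=g_t$ and $\gamma=\delta^2/2$, now gives
$$\sum_{u\in W_t}|\nabla_uj_v|\lesssim\delta^{-13}.$$
So each $v$ is the second vertex of $\lesssim\delta^{-14}L^{1/2}$ such pairs, each of mass at most $\pi_x(v)$. Their total mass is $\lesssim m^{0.14}L^{3/2}$. This is at most $L^2/R$, because $L^{1/2}\gtrsim m^{1/6}$.

In every case, the bad pairs have total mass at most $21kL^2/R$. Run the walk from $x$. Let $n_1$ count the vertices of $U$ that it visits, and let $n_2$ count the bad pairs among them, ordered by first visit.

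We have $\mathbb E[n_1]=L$, and the strong Markov property gives $\mathbb E[n_1(n_1+1)/2]\le L^2$. By the Paley–Zygmund inequality, $n_1\ge L/2$ with probability at least $1/8$. By Markov's inequality, $n_2\le336kL^2/R$ with probability at least $15/16$. Hence some trajectory has $n_1\ge2r$ and $n_2\le n_1^2/(4r)$.

By Turán's theorem, this trajectory contains at least $n_1^2/(n_1+2n_2)\ge r$ vertices of $U$ with no bad pair among them. List $r$ of these in order of first visit. ∎

### 4.2 Removing Edges

The next lemma removes an edge either with a summable error, or with a mean-zero error whose square is summable.

**Lemma 4.5.** *Under the assumptions of Section 4.1, at least one of the following holds.*

*(i) There is a model with fewer than $m$ edges whose inverse satisfies $|\mathbf K'_{st}/\mathbf K_{st}-1|\le m^{-1-1/300}$ for all $s,t\in T$.*

*(ii) There are two models with at most $m$ edges, at least one with fewer than $m$, whose inverses have terminal entries $(1+\eta_{st})\mathbf K_{st}$ and $(1-\eta_{st})\mathbf K_{st}$, where $|\eta_{st}|\le m^{-3/5}$.*

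*Proof.* For a non-terminal $u$, define
$$p(u)=\max_{s,t\in T}\frac{\mathbf K_{su}\mathbf K_{ut}}{\mathbf K_{uu}\mathbf K_{st}}.$$
This is invariant under diagonal scaling. Fix a maximizing pair $(o,t_0)$ and root $\mathbf M$ at $o$. In the rooted matrix $g_o$ is constant, so $p(u)=\pi_{t_0}(u)\le1$. By Eq. (1),
$$w_u|\nabla_ug_s|\,|\nabla_ug_t|=\frac{|j_u(s)j_u(t)|}{w_u}\le\frac{p(u)}{\nu_u}\mathbf K_{st}.$$
If $p(u)/\nu_u\le\frac12m^{-3/5}$ for some $u$, then the two moves described after Fact 2.2, applied to $e(u)$, give (ii).

Otherwise, every non-terminal has $p(u)\in[m^{-3/5}/(2k),1]$ and $\nu_u\in[1/k,m]$, where $\nu_u$ is computed in the rooting chosen for $u$. There are at least $m/k$ non-terminals. By pigeonhole, some set $U$ of size $\gtrsim m$ has a common pair $(o,t_0)$, with $p(u)\in[p/2,p]$ and $\nu_u\in[\nu,2\nu]$ for some $p$ and some $\nu\ge1/k$. Root at $o$. The walk from $t_0$ shows that
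$$L_0\gtrsim pm\gtrsim m^{2/5}.$$
Take $u_1,\dots,u_r$ from Lemma 4.4, and use the index $i$ for $e(u_i)$.

*Cancelling the first-order terms.* Since $r>k^2$, there is a non-zero $\mathbf y\in\mathbb R^r$ with
$$\sum_iy_iw_i\,\nabla_ig_s\,\nabla_ig_t=0\qquad\text{for all }s,t\in T.\tag{7}$$
Scale it so that $\max_i|y_i|=|y_{i^*}|=1$. Choose its sign so that $y_{i^*}=1$ if $\ell_{i^*}\ge1/2$, and $y_{i^*}=-1$ otherwise. For $\lambda\in[0,3]$, define
$$\mathbf K^{(r)}=\mathbf K,\qquad\mathbf K^{(i-1)}=\mathbf K^{(i)}-\lambda y_iw_i\,\mathbf K^{(i)}\mathbf b_i\mathbf b_i^\top\mathbf K^{(i)}.$$
These matrices are polynomials in $\lambda$. They describe the moves $\lambda y_r,\dots,\lambda y_1$, in this order, whenever those moves are allowed.

*Bounding the error.* Let $\Pi^{(i)}_{hl}=w_h\mathbf b_h^\top\mathbf K^{(i)}\mathbf b_l$ and $\Pi=\Pi^{(r)}$, so that $\Pi_{hl}=\nabla_lj_h$. By (b), $\beta:=\max_{h\ne l}|\Pi_{hl}|\lesssim L_0^{-1/2}$. In particular, $\beta\le1/(100r)$. For $h,l<i$,
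$$\Pi^{(i-1)}_{hl}=\Pi^{(i)}_{hl}-\lambda y_i\Pi^{(i)}_{hi}\Pi^{(i)}_{il}.$$
Downward induction on $i$ gives
$$|\Pi^{(i)}_{hl}-\Pi_{hl}|\le12(r-i)\beta^2\le\beta\qquad\text{for all }h,l\le i.\tag{8}$$

Next let $d_{is}=\mathbf b_i^\top\mathbf K^{(i)}\mathbf 1_s-\nabla_ig_s$. The recursion gives
$$d_{is}=-\lambda\sum_{l>i}y_l\,(\nabla_lg_s+d_{ls})\,\Pi^{(l)}_{li}.$$
We have $d_{rs}=0$. Fix $i<r$ and put $\Gamma=\max_{l>i}|\nabla_lg_s|$. Downward induction on $l$ gives $|d_{ls}|\le12r\beta\Gamma\le\Gamma$ for all $l>i$. By (a) and Eq. (8),
$$|d_{is}|\lesssim\frac{g_s(u_i)}{\sqrt{\nu L_0}}\Big(\max_{l>i}|\nabla_ij_l|+\frac1{L_0}\Big).$$

The definition of $p$ gives $g_s(u_i)\pi_t(u_i)\le p\mathbf K_{st}$. Using (c) and Eq. (1) for the first bound below, and (b) and Eq. (4) for the second,
$$|d_{is}\,j_i(t)|\lesssim p\mathbf K_{st}\Big(\frac{\sqrt\delta}{L_0}+\frac1{L_0^{3/2}}\Big),\qquad w_i|d_{is}d_{it}|\lesssim\frac{p\mathbf K_{st}}{L_0^2}.$$
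Finally,
$$\mathbf K^{(0)}_{st}-\mathbf K_{st}=-\lambda\sum_iy_iw_i(\nabla_ig_s+d_{is})(\nabla_ig_t+d_{it}).$$
The terms without $d$ cancel by Eq. (7). So for every $\lambda\in[0,3]$,
$$\frac{|\mathbf K^{(0)}_{st}-\mathbf K_{st}|}{\mathbf K_{st}}\lesssim\frac{p\sqrt\delta}{L_0}\lesssim m^{-1-1/200}.\tag{9}$$

*Reaching a smaller minor.* When the $i$-th edge is modified, its leverage is $\ell'_i=\Pi^{(i)}_{ii}$. Consider the $2r$ numbers
$$1-\lambda y_i\ell'_i\qquad\text{and}\qquad1+\lambda y_i(1-\ell'_i).$$
All are positive at $\lambda=0$. By Eq. (8), $|\ell'_{i^*}-\ell_{i^*}|\le1/10$, so one of them is negative at $\lambda=3$. Let $\lambda^*$ be the first value at which any of them vanishes.

For $\lambda<\lambda^*$, Fact 2.2 shows that $\mathbf K^{(0)}$ is the inverse of a reweighting of $\mathbf M$. The two numbers for an index $i$ cannot vanish together, since they differ by $\lambda y_i$ and both equal $1$ when $\lambda y_i=0$. Hence all weights converge in $[0,\infty]$ as $\lambda\uparrow\lambda^*$, and at least one limit is $0$ or $\infty$. Delete the edges with limit $0$ and contract those with limit $\infty$.

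No two terminals are merged. Indeed, the contracted edges $e(u_i)$ have distinct non-terminal endpoints $u_i$, whereas a path between two terminals has more edges than non-terminals.

Since $\mathbf K^{(0)}$ stays bounded, the reweighted matrices $\mathbf M_\lambda$ are bounded below by a fixed positive multiple of the identity. So the matrix of the minor is positive definite. Passing to the limit in
$$\mathbf f^\top\mathbf K^{(0)}\mathbf f=\max_{\mathbf z}\,\big(2\mathbf f^\top\mathbf z-\mathbf z^\top\mathbf M_\lambda\mathbf z\big)$$
shows that its inverse agrees on $T$ with $\mathbf K^{(0)}$ at $\lambda^*$. Now Eq. (9) gives (i). ∎

**Lemma 4.6.** *Let $\varepsilon\in(0,1)$. Every Stieltjes matrix with a connected graph and at most $k$ terminals has a model with $(k/\varepsilon)^{O(1)}$ edges whose inverse satisfies $|\log\mathbf K'_{st}-\log\mathbf K_{st}|\le\varepsilon$ for all $s,t\in T$.*

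*Proof.* Define the error of a model as $\sum_{s,t\in T}(\log\mathbf K'_{st}-\log\mathbf K_{st})^2$. Let $\Phi(m)$ be the infimum of the error over models with at most $m$ edges, so $\Phi(m)=0$ for $m\ge|E|$. We claim that if $m\ge k^C$ and $\Phi(m)<1$, then
$$\Phi(m-1)\le\Phi(m)+O(k^2m^{-1-1/300}).\tag{10}$$

Take a model with at most $m$ edges and error at most $\Phi(m)+\xi<1$. If it has fewer than $m$ edges, or if Lemma 4.3 applies to it, then $\Phi(m-1)\le\Phi(m)+\xi$. Otherwise apply Lemma 4.5 to this model.

In case (i), the error grows by $O(k^2m^{-1-1/300})$. In case (ii), we use that for $|a|\le1$ and $|\eta|\le1/2$,
$$(a+\log(1+\eta))^2+(a+\log(1-\eta))^2\le2a^2+O(\eta^2).$$
The errors of the two new models therefore sum to at most $2\Phi(m)+2\xi+O(k^2m^{-6/5})$. Each is at least $\Phi(m)$, so each is at most $\Phi(m)+2\xi+O(k^2m^{-6/5})$. Letting $\xi\to0$ proves Eq. (10).

Choose $m_0=(k/\varepsilon)^{O(1)}$, with $m_0\ge k^C$, so that the increments in Eq. (10) sum to less than $\varepsilon^2$ over $m>m_0$. Downward induction gives $\Phi(m_0)<\varepsilon^2$. ∎

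*Proof of Theorem 4.1.* Let $F=V\setminus T$, which we may assume is non-empty. Then $\mathbf M_{FF}$ is a Stieltjes matrix. Put $\mathbf a_s=-\mathbf M_{Fs}$ for $s\in T$, and let $\mathbf a_0$ be the vector of slacks on $F$. For distinct $s,t\in T\cup\{0\}$, let
$$N_{st}=\mathbf a_s^\top\mathbf M_{FF}^{-1}\mathbf a_t.$$
In the Schur complement, the edge $st$ has weight $w(s,t)+N_{st}$. Since $\mathbf M_{FF}\mathbf 1=\sum_{s\in T\cup\{0\}}\mathbf a_s$, the slack of $s$ is its original slack plus $N_{s0}$.

Apply Carathéodory's theorem to each $\mathbf a_s$ in turn. This shrinks its support to at most $k$ vertices, keeps it non-negative, and preserves the $k$ numbers $N_{st}$ with $t\ne s$. The union $T'$ of the new supports has at most $k(k+1)$ vertices.

Apply Lemma 4.6 to each component of $G[F]$ that meets $T'$, with its vertices in $T'$ as terminals. Discard the other components. We obtain a Stieltjes matrix $\mathbf M'$ of size $(k/\varepsilon)^{O(1)}$. Because the vectors $\mathbf a_s$ are non-negative, $N'_{st}=\mathbf a_s^\top\mathbf M'^{-1}\mathbf a_t$ is within a factor $e^{\pm\varepsilon}$ of $N_{st}$.

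It remains to restore diagonal dominance. The vector $\mathbf z=\mathbf M'^{-1}\sum_s\mathbf a_s$ is positive. Define $H$ as follows:

- Keep the edges within $T$ and the slacks on $T$.
- Give an edge $uv$ of $\mathbf M'$ the weight $-z_uz_v\mathbf M'_{uv}$.
- Join $s\in T$ to $u$ with weight $z_u\mathbf a_s(u)$ whenever this is positive.
- Give a non-terminal $u$ the slack $z_u\mathbf a_0(u)$.

This is a reweighted minor of $G$. By the choice of $\mathbf z$, its non-terminal block is $\mathbf Z\mathbf M'\mathbf Z$, where $\mathbf Z=\mathrm{diag}(\mathbf z)$. Since $(\mathbf Z\mathbf a_s)^\top(\mathbf Z\mathbf M'\mathbf Z)^{-1}(\mathbf Z\mathbf a_t)=N'_{st}$, its Schur complement is the original one with each $N_{st}$ replaced by $N'_{st}$. ∎

## 5 Guarantees for Graph Embeddings

Let $G$ have $m$ edges, adjacency matrix $\mathbf A$, and degree matrix $\mathbf D$. Take $\mathbf M=\mathbf D-\theta\mathbf A$ with $\theta\in(0,1)$. The limiting NetMF matrix studied by Fahrbach et al. (2020) is $\log^+(\mathbf K-\mathbf D^{-1})$, where $\log^+(x)=\max(\log(mx),0)$ is applied entrywise.

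We approximate $\log^+\mathbf K_{TT}$, always with the original value of $m$. It equals the terminal block of the NetMF matrix except for $k$ diagonal entries, which can be stored separately. Our guarantees concern this block, and we make no claim about the singular vectors of the full matrix.

**Corollary 5.1.** *Let $\varepsilon\in(0,1)$.*

1. *There is a reweighted minor $H$ of size $(k/\varepsilon)^{O(1)}$ with $|\log\mathbf K^H_{st}-\log\mathbf K_{st}|\le\varepsilon$ for all $s,t\in T$.*
2. *If $G$ is unweighted, Algorithm 1 returns a reweighted minor with $O\big(k^2\varepsilon^{-2}\log^2\frac{2m}{1-\theta}\,\log k\big)$ edges such that, with probability at least $9/10$, $|\log^+\mathbf K^H_{st}-\log^+\mathbf K_{st}|\le\varepsilon$ for all $s,t\in T$.*

*Proof.* By the all-minors matrix-tree theorem (Chaiken, 1982), each entry of the inverse of a $k\times k$ SDDM matrix is a ratio of polynomials in its weights and slacks. These have non-negative coefficients and degrees $k-1$ and $k$. So the first claim follows from Theorem 4.1 with accuracy $\varepsilon/(2k)$.

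For the second claim, apply Theorem 3.1 with $\sigma=1-\theta$, $\tau=1/m$, and accuracy $\varepsilon/4$. Then $\max(\mathbf K^H_{st},\tau)$ is within a factor $1\pm\varepsilon/2$ of $\max(\mathbf K_{st},\tau)$. ∎

For constant $\varepsilon$, the second bound is tight up to logarithmic factors.

**Theorem 5.2.** *Let $\theta=1/2$, and let $k\ge3$ satisfy $k\equiv1$ or $3\pmod6$. There is a connected unweighted graph with $k$ terminals and $k^{O(1)}$ edges with the following property. Every reweighted minor $H$ with an SDDM matrix satisfying*
$$|\log^+\mathbf K^H_{st}-\log^+\mathbf K_{st}|\le\log k\qquad\text{for all }s,t\in T$$
*has at least $k(k-1)/6$ non-terminals.*

*Proof.* Take a Steiner triple system on $T$, that is, $k(k-1)/6$ triples covering each pair exactly once. For each triple, add a gadget consisting of a center joined to the three terminals by paths of length $\lceil4\log_2k\rceil$. Attach a pendant path of a common length to every center.

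By symmetry, the Schur complement has constant diagonal entries and constant off-diagonal entries, and so does $\mathbf K_{TT}$. Thus $\rho=\pi_s(t)$ is the same for all distinct $s,t\in T$. The walk survives each step with probability $1/2$, so $\rho\le k^{-8}$.

The direct path from $s$ to $t$ shows that $\mathbf K_{st}\ge k^{-O(1)}$, whatever the length of the pendant paths. Choose this length to be $k^{O(1)}$, so that $m\mathbf K_{st}\ge k^2$ for all terminals. The hypothesis then puts each $\mathbf K^H_{st}$ within a factor $k$ of $\mathbf K_{st}$. Hence, for distinct terminals,
$$k^{-2}\rho\le\pi^H_s(t)\le k^2\rho .$$

Each non-terminal of $H$ comes from a connected set of non-terminals of $G$, which lies in a single gadget. If $H$ has fewer than $k(k-1)/6$ non-terminals, some gadget contains no such set. Its center is deleted or merged into one of its three terminals. Let $s,t$ be two of its terminals into which the center is not merged.

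In $G$, every path from $s$ to $t$ meets this center or a third terminal. So in $H$, every such path meets a third terminal. Therefore
$$k^{-2}\rho\le\pi^H_s(t)\le\sum_{c\in T\setminus\{s,t\}}\pi^H_s(c)\,\pi^H_c(t)\le k^5\rho^2 .$$
This contradicts $\rho\le k^{-8}$. ∎

## 6 Conclusion

Contraction, deletion and reweighting can reproduce every entry of a Schur complement to any relative accuracy, using a number of vertices polynomial in $k/\varepsilon$. For the truncated logarithm on unweighted graphs, with constant $\theta$ and constant accuracy, the optimal size is $k^2$ up to logarithmic factors. We do not know the best exponent in Theorem 4.1, whether the exact case $\varepsilon=0$ admits any bound depending only on $k$, or whether Algorithm 1 can be implemented in nearly linear time.

## References

Bravo-Hermsdorff, G. and Gunderson, L. M. (2019). A unifying framework for spectrum-preserving graph sparsification and coarsening. *NeurIPS*. arXiv:1902.09702.

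Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3).

Chazelle, B. (2011). The total $s$-energy of a multiagent system. *SIAM Journal on Control and Optimization*, 49(4).

Cheung, Y. K., Goranci, G., and Henzinger, M. (2016). Graph minors for preserving terminal distances approximately: lower and upper bounds. *ICALP*.

Fahrbach, M., Goranci, G., Peng, R., Sachdeva, S., and Wang, C. (2020). Faster graph embeddings via coarsening. *ICML*. arXiv:2007.02817.

Forster, S., Goranci, G., Liu, Y. P., Peng, R., Sun, X., and Ye, M. (2021). Minor sparsifiers and the distributed Laplacian paradigm. *FOCS*. arXiv:2012.15675.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1).

Ghadiri, M., Nguyen, H.-A., and Yang, J. (2025). Entrywise approximation for matrix inversion and linear systems. Preprint.

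Gurel-Gurevich, O., Nachmias, A., and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.

Krauthgamer, R., Nguyen, H. L., and Zondiner, T. (2014). Preserving terminal distances using minors. *SIAM Journal on Discrete Mathematics*, 28(1).

Li, H. and Schild, A. (2018). Spectral subspace sparsification. *FOCS*. arXiv:1810.03224.

Qiu, J., Dong, Y., Ma, H., Li, J., Wang, K., and Tang, J. (2018). Network embedding as matrix factorization: unifying DeepWalk, LINE, PTE, and node2vec. *WSDM*.

Schild, A., Rao, S., and Srivastava, N. (2018). Localization of electrical flows. *SODA*.

Sonin, I. M. (2008). The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4.

## Appendix A: Variation of Superharmonic Functions at Likely Vertices

Eq. (2) bounds a sum of squared gradients. Here we bound the sum of their absolute values, over vertices that the walk is likely to visit and at which a second superharmonic function changes quickly. The second function serves as a clock. We use the rooted matrix and the notation of Section 4.1.

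**Lemma A.1.** *Let $\varphi$ and $\psi>0$ be superharmonic, let $x$ be a vertex, and let $\gamma\in(0,1]$. Let $W$ be a set of non-terminals such that every $u\in W$ satisfies $\pi_x(u)\ge\gamma$ and $|\nabla_u\psi|\ge\gamma\psi(u)$. Then*
$$\sum_{u\in W}|\nabla_u\varphi|=O\big(k^4\gamma^{-6}\varphi(x)\big).$$

*Proof.* Consider the vertices $u\in W$ with $\psi(u)\in(a/2,a]$. By Eq. (4), $\psi\le ka$ at both ends of $e(u)$. Eqs. (2) and (5) show that the sum of $\nu_u\pi_x(u)(\nabla_u\psi)^2$ over these vertices is at most $2k^2a^2$. Each term is at least $\gamma^3a^2/(4k)$, so there are at most $8k^3\gamma^{-3}$ such vertices.

Group the dyadic ranges of $\psi$ by their index modulo $\lceil\log_2(2/\gamma)\rceil+1$. This lets us partition $W$ into $O(k^3\gamma^{-4})$ sequences $u_1,\dots,u_q$, each satisfying
$$\psi(u_{i+1})\le\gamma\psi(u_i)/2 .$$
It suffices to show that each sequence contributes at most $4k\gamma^{-2}\varphi(x)$.

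Run the walk $X$ from $x$. Let $\zeta_i$ be the first time that it is at $u_i$ or at a state with $\psi\le\gamma\psi(u_i)/2$, including death. Let $\zeta_{q+1}$ be the time of death. Then $\zeta_i\le\zeta_{i+1}$, with strict inequality if $X_{\zeta_i}=u_i$. From a state with $\psi\le\gamma\psi(u_i)/2$, the walk reaches $u_i$ with probability at most $\gamma/2$. Hence
$$\Pr[X_{\zeta_i}=u_i]\ge\gamma/2 .$$

Let $Y_i=\varphi(X_{\zeta_i})$, define $Y'_i$ in the same way from an independent walk, and put $\Psi_i=\mathbb E[\min(Y_i,Y'_i)]$. Condition on both walks up to their $i$-th stopping times. By optional stopping and concavity of the minimum, the conditional expectation of $\min(Y_{i+1},Y'_{i+1})$ is at most $\min(Y_i,Y'_i)$.

If both walks are at $u_i$, also reveal the next state $\omega$ of the first walk. The bound then improves to
$$\mathbb E\big[\min(\varphi(\omega),\varphi(u_i))\big]=\varphi(u_i)-\mathbb E\big[(\varphi(u_i)-\varphi(\omega))_+\big].$$
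Superharmonicity gives $\mathbb E[(\varphi(u_i)-\varphi(\omega))_+]\ge\mathbb E[(\varphi(\omega)-\varphi(u_i))_+]$. Since $\omega=u_i^+$ with probability at least $1/k$, one of these two expectations, and hence the first, is at least $|\nabla_{u_i}\varphi|/k$. Therefore
$$\Psi_i-\Psi_{i+1}\ge\frac{\gamma^2}{4k}\,|\nabla_{u_i}\varphi| .$$
Summing over $i$, and using $\Psi_1\le\varphi(x)$ and $\Psi_{q+1}\ge0$, gives the required bound. ∎
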